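# Limits of LMS-like Principal Component Tracking in Adaptive Transform Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

An LMS-like method for adaptive transform coding remembers only its current orthogonal transform. We take this to mean that each update is an orthogonal matrix chosen from the current transform coefficients, without regard to the signs of the basis vectors. The choice may be nonlinear, randomized, and time varying. The best worst-case performance of such methods is determined, up to constant factors, for independent Gaussian vectors of fixed dimension $N$ whose correlation matrices have eigenvalues in a fixed positive interval and change by at most $\omega$ per step. No eigenvalue gap is assumed. As $\omega\to0$, the least achievable high-resolution excess rate has order $\omega^{1/2}$. For methods that also disregard the order of the basis vectors, it has order $\omega^{2/5}$. Unrestricted methods achieve $\omega^{2/3}$, and storing $N$ variance estimates suffices for this. Each order is attained with one Givens rotation per source vector. For time-invariant sources, the minimax redundancy of LMS-like methods after $n$ vectors has order $n^{1/3}$, whereas $O(\log n)$ is possible with variance estimates.

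## I. Introduction

An adaptive Wiener filter can do without estimates of second-order moments. The LMS algorithm stores only the filter taps. With a well-conditioned input, step size $\alpha$, and an optimal filter moving at speed $\omega$, its excess error has order $\alpha+\omega^2/\alpha^2$ [1]. Tuning $\alpha$ gives $\omega^{2/3}$, the same order as for recursive least squares.

Goyal and Vetterli [2] sought the same economy in transform coding. They adapted an orthogonal transform by stochastic descent on a performance surface, storing $N(N-1)/2$ angles and no correlation estimate. Their theorems concern an exactly known, fixed correlation matrix, and they studied estimation noise and tracking by simulation. This leaves a basic question: how well can any method track when the transform is all that it remembers?

This paper answers the question for methods that update the transform from the current coefficients alone and treat the signs of the basis vectors symmetrically. The source vectors are independent and Gaussian, the dimension is fixed, and the eigenvalues lie in a fixed positive interval. The table gives the best worst-case excess rate under drift $\omega$, and the best worst-case total excess over $n$ vectors from a time-invariant source.

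| What is remembered | Tracking error | Redundancy |
|---|---|---|
| Unordered basis | $\Theta(\omega^{2/5})$ | $\Omega(n^{1/2})$, $O(n^{1/2}\log n)$ |
| Ordered basis | $\Theta(\omega^{1/2})$ | $\Theta(n^{1/3})$ |
| Basis and $N$ variances, or more | $\Theta(\omega^{2/3})$ | $O(\log n)$ |

Thus the analogy with Wiener filtering fails by a power of $\omega$, and no cost function, nonlinearity, or step size schedule repairs it. The lower bound $\omega^{2/5}$ is also proven for the Givens-angle algorithms of [2] with a small constant step size.

Among earlier work, the iteration of Oja and Karhunen [3] has finite-sample analyses both with an eigenvalue gap [4] and without one [5]. Bienstock *et al.* [6] obtain a cube-root law for tracking a subspace with a prescribed gap. Their lower bound is statistical and does not use any limit on memory. The last row of the table is a form of that law and is included for comparison. Pham, Rinaldo, and Sarkar [7] adapt to an unknown gap by storing an averaged iterate in addition to the running one. They note the lack of tools for proving that adaptation with little memory has a cost. Limits caused by memory go back to Hellman and Cover [8], but here the state is continuous and counting states does not help. The first two rows of the table appear to be new.

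## II. Problem Definition, Classes of Rules, and Outline

Fix $N\ge2$ and $\kappa>1$, and let $K=N(N-1)/2$. Positive constants $c,C$ depend only on $N$ and $\kappa$ and may change from line to line. Matrix norms and inner products are Frobenius unless marked otherwise.

A *source* is a sequence of independent vectors $x_n\sim\mathcal N(0,X_n)$ with $I\preceq X_n\preceq\kappa I$. It is *$\omega$-slow* if $\|X_{n+1}-X_n\|\le\omega$ for all $n$. A *causal rule* chooses an orthogonal matrix $T_n$ from $x_1,\dots,x_{n-1}$ and independent randomness. The coefficient vector $y_n=T_nx_n$ then has conditional correlation matrix $Y_n=T_nX_nT_n^T$.

Let $W$ be the group of signed permutation matrices. Its diagonal elements are called *sign matrices*.

*Definition 1:* A causal rule is *LMS-like* if

$$T_{n+1}=\Phi_nT_n,$$

where the conditional distribution of the orthogonal matrix $\Phi_n$, given the past and $x_n$, depends only on $n$ and $y_n$, and has the following symmetry. For every sign matrix $w$, replacing $y_n$ by $wy_n$ replaces $\Phi_n$ by $w\Phi_nw^T$ in distribution. The rule is *unordered* if this symmetry holds for every $w\in W$.

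The multiplicative form is the equivariant update of Cardoso and Laheld [9]. It says that the rule has no preferred coordinate system for the source. A rule may depend on $N$, $\kappa$, and $\omega$, and its steps need not be small. The iteration of [3] is LMS-like. Stochastic descent on either cost function of [2] is unordered if the rotation angles are measured from the current transform and applied through the matrix exponential. For $N=2$ this is exactly the algorithm of [2].

Our lower bounds play two sources against each other. When the eigenvalues are well separated, steps of size $\alpha$ cause an error of order $\alpha$. When the eigenvalues differ by a small amount $g$, such steps produce useful motion at speed only $\alpha g$, or $\alpha g^2$ for an unordered rule. Meanwhile the eigenvectors can turn at speed $\omega/g$, and losing them costs $g^2$. Balancing these quantities gives the exponents in the table.

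Section III defines the performance measures. Section IV makes the preceding argument rigorous, and Section V gives rules that attain the bounds. Two auxiliary estimates are left to the appendices.

## III. Performance Criteria

We measure diagonalization by

$$J(Y)=\sum_{i\ne j}Y_{ij}^2 .$$

At high resolution and fixed distortion, the rate in excess of that of the Karhunen–Loève transform is $\frac12\log(\prod_iY_{ii}/\det Y)$ per vector [10]. This lies between $cJ(Y)$ and $CJ(Y)$. Indeed, the matrix with entries $Y_{ij}/\sqrt{Y_{ii}Y_{jj}}$ has eigenvalues $t_i\in[1/\kappa,\kappa]$ with sum $N$. The excess rate is $\frac12\sum_i(t_i-1-\log t_i)$, which is comparable to $\sum_i(t_i-1)^2$ and hence to $J(Y)$.

The *tracking error* and *redundancy* of a rule are

$$\mathcal E(\omega)=\sup_{\omega\text{-slow}}\ \limsup_{n\to\infty}\frac1n\sum_{k=1}^nEJ(Y_k),\qquad 
\mathcal R(n)=\sup_{0\text{-slow}}\ \sum_{k=1}^nEJ(Y_k).$$

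Since $J$ is bounded, Fatou's lemma shows that these also bound the corresponding quantities for a source drawn at random from the class.

We will use two elementary facts. First, for orthogonal $Z$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$,

$$J(Z\Lambda Z^T)=\sum_i\sum_{a<b}Z_{ia}^2Z_{ib}^2(\lambda_a-\lambda_b)^2. \tag{1}$$

In particular, replacing $X$ by $X(I+X)^{-1}$ changes $J(TXT^T)$ by a factor between $c$ and $C$. Second, for distributions $P,Q$ and a real function $\varphi$,

$$(E_P\varphi-E_Q\varphi)^2\le2\,\mathrm{KL}(P\|Q)\,(E_P\varphi^2+E_Q\varphi^2). \tag{2}$$

To see this, factor the difference of densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. Then use Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$.

Below, $h$ denotes differential entropy with respect to Haar probability measure on the orthogonal group. Thus $h\le0$.

## IV. Limits on Transform Adaptation

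### A. The Cost of Activity

For orthogonal $\Phi$, let $r(\Phi)$ be its distance from $W$, and let $v(\Phi)$ be a nearest element of $W$. Set $\sigma=(1+\kappa)/2$. The *activity* $m_n$ of an LMS-like rule is the mean of $r(\Phi_n)$ when its input $y_n$ is drawn from $\mathcal N(0,\sigma I)$. Activity is a property of the rule alone, and relabeling the basis does not contribute to it.

Fix a diagonal matrix $\Lambda$ with distinct entries in $[\sigma,\kappa]$. By (1), $J(Z\Lambda Z^T)\ge c\sum_i(1-\max_a|Z_{ia}|)$. When this sum is small, the rows of $Z$ are near distinct coordinate axes. Therefore

$$r(Z)^2\le CJ(Z\Lambda Z^T). \tag{3}$$

*Lemma 1:* Apply an LMS-like rule to the source $X_k=U^T\Lambda U$, where $U$ is Haar distributed. Then

$$\sum_{k=1}^nm_k\le C\sum_{k=1}^{n+1}EJ(Y_k).$$

The proof is an entropy balance of the kind used for feedback control in [11]. Activity adds entropy to the transform, and only information in the coefficients can remove it.

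*Proof:* Put $Z_k=T_kU^T$. Then $Z_1$ is Haar distributed, $Y_k=Z_k\Lambda Z_k^T$, and $Z_{k+1}=\Phi_kZ_k$. By induction and Definition 1, the law of $Z_k$ is invariant under left and right multiplication by sign matrices.

Consider one step and write $Z,\Phi,Z'$ for $Z_k,\Phi_k,Z_{k+1}$. Set

$$a_k=Er(\Phi),\qquad L_k=Er(Z)^2+Er(Z')^2 .$$

Since $\Phi=Z'Z^T$, we have $Er(\Phi)^2\le2L_k$. The density of $\mathcal N(0,Y_k)$ is at least $c$ times that of $\mathcal N(0,\sigma I)$, so $a_k\ge cm_k$. With $A=\sum_{k\le n}a_k$ and $L=\sum_{k\le n}L_k$, it suffices by (3) to prove $A\le CL$.

*Step 1: Labels.* Let $B$ be independent of everything else and uniform on a small fixed ball about $I$ in $\mathbb R^{N\times N}$. Let $w(Z)$ be the almost surely unique maximizer of $\mathrm{tr}(w^TZB)$ over $w\in W$. This label has three properties:

- $w(vZ)=v\,w(Z)$ for $v\in W$.
- For a small constant $r_0$, $w(Z)$ is the nearest element of $W$ whenever $r(Z)\le2r_0$. Hence $\|Z-w(Z)\|\le Cr(Z)$ always.
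- For fixed $Z,\tilde Z$, the probability that $w(Z)\ne w(\tilde Z)$ is at most $C\|Z-\tilde Z\|$. This is because $B$ must then lie in one of finitely many slabs of that width.

Write $w=w(Z)$, $w'=w(Z')$, and $v=v(\Phi)$. The event $\mathcal C=\{w'\ne vw\}$ is impossible if both $r(Z)$ and $r(\Phi)$ are at most $r_0$. By the third property,

$$P(\mathcal C\mid Z,\Phi)\le C\big(r(\Phi)r(Z)^2+r(\Phi)^4\big). \tag{4}$$

In particular, $P(\mathcal C)\le CL_k$.

*Step 2: Entropy.* All entropies and mutual informations in this proof are conditional on $B$. They are finite because $h(Z_1)=0$ and $h(Z')\ge h(Z\mid\Phi)\ge h(Z)-C$. Define

$$\mathcal I_k=I(Z;\Phi\mid w),\qquad \mathcal I_k'=I(Z';\Phi\mid w').$$

The update depends on $Z$ only through $y_k$. Hence

$$\mathcal I_k\le E\,\mathrm{KL}\big(\mathcal N(0,Z\Lambda Z^T)\,\|\,\mathcal N(0,w\Lambda w^T)\big)\le CL_k. \tag{5}$$

Fano's inequality, (4), and Cauchy–Schwarz give

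$$H(w'\mid w,\Phi)\le CE\sqrt{P(\mathcal C\mid\Phi)}\le C\big(\sqrt{a_kL_k}+L_k\big).$$

By invariance of Haar measure, $h(Z'\mid\Phi)=h(Z\mid\Phi)$. It follows that

$$\begin{aligned}h(Z'\mid w')-h(Z\mid w)&=\mathcal I_k'-\mathcal I_k+H(w\mid\Phi)-H(w'\mid\Phi)\\&\ge\mathcal I_k'-\mathcal I_k-H(w'\mid w,\Phi).\end{aligned}$$

Each label occupies Haar measure $1/|W|$. Thus $h(Z_k\mid w(Z_k))\le-\log|W|$, with equality for $k=1$. Summing over $k$ yields

$$\sum_{k\le n}\mathcal I_k'\le C\big(L+\sqrt{AL}\big). \tag{6}$$

*Step 3: The new transform reveals the update.* Let $R=v^T\Phi$. The symmetric part of $R-I$ is $-\frac12(R-I)^T(R-I)$. Hence there is a skew-symmetric $\Psi$ of unit norm, depending only on $\Phi$, with $\langle\Psi,R\rangle\ge r(\Phi)-r(\Phi)^2/2$. Define

$$\xi=\langle\Psi,Zw^T\rangle,\qquad \xi'=\langle v\Psi v^T,Z'w'^T\rangle .$$

Outside $\mathcal C$,

$$\xi'-\xi=\langle\Psi,R\rangle+\langle\Psi,(R-I)(Zw^T-I)\rangle .$$

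All these quantities are bounded, so $a_k\le E\xi'-E\xi+CL_k$.

Let $Q$ be the law that makes $Z'$ and $\Phi$ independent given $(w',B)$ and keeps their conditional marginals. The divergence of the true law from $Q$ is $\mathcal I_k'$. Since $|\xi'|\le Cr(Z')$, the second moment of $\xi'$ is at most $CL_k$ under both laws.

We claim that $|E_Q\xi'|\le CL_k$. For $w_0\in W$ and a sign matrix $D$, the map $Z'\mapsto DZ'(w_0^TDw_0)$ preserves both the law of $Z'$ and the ball $\|Z'-w_0\|\le r_0$. It conjugates $Z'w_0^T$ by $D$. Averaging over $D$ shows that the skew part of $Z'w_0^T$ integrates to zero over the ball. On this ball $w'=w_0$ for every $B$, so it contributes nothing to $E_Q\xi'$. The complement of the union of the balls has probability at most $CL_k$, which proves the claim.

Now (2) gives $|E\xi'|\le C\sqrt{\mathcal I_k'L_k}+CL_k$. The same argument and (5) give $|E\xi|\le CL_k$. Summing and using (6),

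$$A\le CL+CL^{3/4}A^{1/4},$$

which implies $A\le CL$. ■

### B. Response to a Weak Principal Component

Next let

$$X_k=I+g\,u_ku_k^T, \tag{7}$$

where $g>0$ is sufficiently small and $(u_k)$ is a random sequence of unit vectors, chosen independently of the randomness in the rule. Set $p=1$ for a general LMS-like rule and $p=2$ for an unordered rule.

*Lemma 2:* Suppose that $0\le n-s\le g^{-5}$, and that $u_n$ is uniform on the sphere and independent of $T_s$. Let $\gamma=g^p\sum_{k=s}^{n-1}m_k$. Then

$$EJ(Y_n)\ge g^2\Big(\frac14-C\sqrt g-C\sqrt\gamma\Big).$$

*Proof:* We may assume $\gamma\le1$. We work in the finite-dimensional space of harmonic homogeneous quartic polynomials, with the $L^2$ norm on the sphere. It contains

$$f(z)=\sum_iz_i^4-\frac{3}{N+2}\|z\|^4,$$

and

$$J(Y_n)=g^2\Big(\frac{N-1}{N+2}-f(T_nu_n)\Big). \tag{8}$$

Since $(N-1)/(N+2)\ge1/4$, it suffices to show $|Ef(T_nu_n)|\le C(\sqrt g+\sqrt\gamma)$.

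Let $E_0$ denote expectation over one update with input $y\sim\mathcal N(0,I)$. Starting from $f_n=f$, define backward in time

$$F_k=f_{k+1}\circ\Phi_k,\qquad f_k=E_0F_k .$$

Then $\|f_k\|\le\|f\|$. Each $f_k$ is invariant under sign changes, and under all of $W$ if the rule is unordered. Let $\Pi$ be the orthogonal projection that averages over sign changes, and write

$$F_k-f_k=F_k^++F_k^-,\qquad F_k^+=\Pi F_k-f_k,\quad F_k^-=F_k-\Pi F_k .$$

These parts satisfy

$$\|F_k^-\|\le Cr(\Phi_k),\qquad \sum_kE_0\|F_k^-\|^2\le C,\qquad \sum_kE_0\|F_k^+\|\le C. \tag{9}$$

The first bound holds because $f_{k+1}\circ v(\Phi_k)$ is sign invariant. The second follows by summing $E_0\|F_k-f_k\|^2=\|f_{k+1}\|^2-\|f_k\|^2$. The third, which limits what can be gained by permuting the basis, is proven in Appendix A.

Condition on the whole path $(u_k)$ and on $T_k$. Put $z=T_ku_n$ and $\zeta=T_ku_k$. The density of $y_k$ relative to $\mathcal N(0,I)$ is

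$$\ell(y)=(1+g)^{-1/2}\exp\frac{g(\zeta^Ty)^2}{2(1+g)} .$$

A harmonic quartic has mean zero on the sphere, so $Ef_s(T_su_n)=0$. Telescoping therefore gives

$$Ef(T_nu_n)=\sum_{k=s}^{n-1}E\,E_0\big[(\ell-1)(F_k^++F_k^-)(z)\big]. \tag{10}$$

Let $q$ be the density of $\mathcal N(0,\sigma I)$ relative to $\mathcal N(0,I)$, so that $E_0[q\,r(\Phi_k)]=m_k$. Put $t(y)=(\zeta^Ty)^2-1$. Because $q$ grows exponentially in $\|y\|^2$, for small $g$ we have

$$|\ell-1|\le Cgq,\qquad |\ell-1-gt/2|\le Cg^2q,\qquad |\ell-1|\le C\sqrt g+Cg^6q. \tag{11}$$

The first two are Taylor estimates. For the third, treat $\|y\|^2\le g^{-1/2}$ and its complement separately.

By the last bounds in (9) and (11), the terms of (10) containing $F_k^+$ total at most $C\sqrt g$ in absolute value. By the first bounds, those containing $F_k^-$ total at most $Cg\sum m_k$. This proves the case $p=1$.

For an unordered rule, the second bound in (11) lets us replace $\ell-1$ by $gt/2$ in the $F_k^-$ terms, with total error $C\gamma$. Let $\Omega$ be the small skew-symmetric logarithm of $v(\Phi_k)^T\Phi_k$ when $r(\Phi_k)$ is below a small constant $r_1$, and let $\Omega=0$ otherwise. Under $E_0$, the pairs $(y,\Omega)$ and $(wy,w\Omega w^T)$ have the same law for all $w\in W$. Consequently

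$$E_0\Omega_{ij}=0,\qquad E_0[y_ay_b\Omega_{ij}]=0 . \tag{12}$$

Indeed, a sign change negates each integrand, except in the second formula with $\{a,b\}=\{i,j\}$. In that case the transposition of $i$ and $j$ negates it.

Let $\partial_\Omega$ denote differentiation along the rotation generated by $\Omega$. If $r(\Phi_k)<r_1$, then $F_k=\exp(\partial_\Omega)f_{k+1}$, and $\Pi\partial_\Omega f_{k+1}=0$. Expanding the exponential gives $\|F_k^--\partial_\Omega f_{k+1}\|\le Cr(\Phi_k)\|\partial_\Omega f_{k+1}\|$. For small $r_1$ this implies

$$\|F_k^--\partial_\Omega f_{k+1}\|\le Cr(\Phi_k)\|F_k^-\|,$$

and this bound is trivial when $r(\Phi_k)\ge r_1$. By (12), $E_0[t\,\partial_\Omega f_{k+1}]=0$. Using $t^2\le Cq$, Cauchy–Schwarz, and (9), the remaining terms total at most

$$Cg\sum_k\sqrt{m_k\,E_0\|F_k^-\|^2}\le C\sqrt\gamma .\qquad■$$

### C. Lower Bounds

*Theorem 1:* For sufficiently small $\omega$ and sufficiently large $n$, with thresholds depending only on $N$ and $\kappa$:

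(a) Every LMS-like rule has $\mathcal E(\omega)\ge c\,\omega^{1/2}$ and $\mathcal R(n)\ge c\,n^{1/3}$.

(b) Every unordered rule has $\mathcal E(\omega)\ge c\,\omega^{2/5}$ and $\mathcal R(n)\ge c\,n^{1/2}$.

(c) Every causal rule has $\mathcal E(\omega)\ge c\,\omega^{2/3}$.

*Proof:* Let $\tau=\lceil5g/\omega\rceil$. Choose $u_0,u_\tau,u_{2\tau},\dots$ independently and uniformly on the sphere, and interpolate at constant speed along shortest arcs. The source (7) then moves by at most $\sqrt2\pi g/\tau\le\omega$ per step. Each $u_n$ is uniform. It is also independent of all data before time $s=n-2\tau$, since these involve disjoint sets of interpolation points.

For (a) and (b), take $g=\omega^{1/(p+3)}$. Then $2\tau\le12g^{-p-2}\le g^{-5}$. Time-invariant sources are $\omega$-slow, so Lemma 1 bounds the upper limit of the time averages of $m_k$ by $C\mathcal E(\omega)$. The corresponding limit for $\gamma$ in Lemma 2 is at most $C\tau g^p\mathcal E(\omega)\le C\mathcal E(\omega)/g^2$. Averaging that lemma over $n$ and using concavity of the square root gives

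$$\frac{\mathcal E(\omega)}{g^2}\ge\frac14-C\sqrt g-C\sqrt{\frac{\mathcal E(\omega)}{g^2}} .$$

Hence $\mathcal E(\omega)\ge cg^2=c\,\omega^{2/(p+3)}$.

For the redundancy, let $u_k$ be a single uniform vector, and take $s=1$ and $g=n^{-1/(p+2)}$. By Lemma 1, $\gamma\le Cg^p\mathcal R(n)$ at every time up to $n$. Since $ng^2=g^{-p}$, summing Lemma 2 gives

$$g^p\mathcal R(n)\ge\frac14-C\sqrt g-C\sqrt{g^p\mathcal R(n)} .$$

Hence $\mathcal R(n)\ge c\,n^{p/(p+2)}$.

For (c), use the moving source with $g=c_1\omega^{1/3}$. Replace $x_s,\dots,x_{n-1}$ by independent $\mathcal N(0,I)$ vectors. The divergence between the original and modified joint laws is at most $C\tau g^2\le Cc_1^3$. Under the modified law, $T_n$ is independent of $u_n$, so $f(T_nu_n)$ has mean zero. For small $c_1$, Pinsker's inequality and (8) give $EJ(Y_n)\ge g^2/8$. ■

### D. Descent in Givens Angles

Let $G_{ij}(\theta)$ be the Givens rotation that maps $(y_i,y_j)$ to

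$$(y_i\cos\theta+y_j\sin\theta,\ -y_i\sin\theta+y_j\cos\theta).$$

The algorithms of [2] represent the transform as a product $T_\Theta$ of $K$ such rotations, with unconstrained angles $\Theta$. They iterate

$$\Theta_{n+1}=\Theta_n-\alpha\nabla_\Theta\,\phi(T_\Theta x_n)\big|_{\Theta=\Theta_n}, \tag{13}$$

where $\phi(y)=\sum_{i\ne j}y_i^2y_j^2$ or $\phi(y)=\prod_iy_i^2$. For $N>2$ the resulting rotation depends on $\Theta_n$ as well as $y_n$, so a separate argument is needed.

*Theorem 2:* There is $\alpha_0>0$ such that, for sufficiently small $\omega$ and any constant step size $0<\alpha\le\alpha_0$, algorithm (13) has $\mathcal E(\omega)\ge c\,\omega^{2/5}$.

*Proof:* Identify skew-symmetric matrices with $\mathbb R^K$. The gradient in (13) is $M^T\eta(y_n)$, where $\eta_{ij}=y_j\partial_i\phi-y_i\partial_j\phi$ and the columns of $M$ are the unit vectors $(\partial T_\Theta/\partial\theta_k)T_\Theta^T$. The moments of $\eta$ are polynomials in $Y$. At diagonal $Y$, sign symmetry gives $E\eta=0$ and makes $E\eta\eta^T$ diagonal, with diagonal entries at least $c$. By the argument for (12), $E\eta=O(\|Y-I\|^2)$.

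First take $X_k=\Lambda$ and write $J=J(Y_n)$. One step rotates the transform by $-\alpha MM^T\eta+O(\alpha^2\|\eta\|^2)$. Here $\mathrm{tr}\,MM^T=K$. By (3), $Y_n$ is within $C\sqrt J$ of a diagonal matrix with the entries of $\Lambda$. Therefore the increment of the off-diagonal part of $Y_n$ has conditional mean $O(\alpha\sqrt J+\alpha^2)$ and conditional mean square at least $\alpha^2(c-C\sqrt J)-C\alpha^3$. For small $\alpha$ this gives

$$EJ(Y_{n+1})-EJ(Y_n)\ge c\alpha^2-C\alpha\,EJ(Y_n).$$

Averaging shows that $\mathcal E(\omega)\ge c\alpha$.

It remains to treat $\alpha\le c_2g^2$, where $g=\omega^{1/5}$ and $c_2$ is a small constant. For the moving source of Theorem 1, each increment of $\Theta$ has conditional mean $O(\alpha g^2)$ and mean square $O(\alpha^2)$. Thus

$$E\|\Theta_n-\Theta_s\|\le C(\alpha g^2\tau+\alpha\sqrt\tau)\le Cc_2 .$$

Since $Ef(T_su_n)=0$, equation (8) gives $EJ(Y_n)\ge g^2/8$ when $c_2$ is small. ■

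## V. Optimal Transform Update Methods

### A. Ordered Update

The *sign rule* picks a pair $i<j$ uniformly at random and sets

$$\Phi_n=G_{ij}\big(\alpha\,\mathrm{sgn}(y_{n,i}\,y_{n,j})\big).$$

It is LMS-like. Its analysis uses the weighted trace of Brockett [12].

*Theorem 3:* For $0<\alpha\le1$, any initial transform, and any $\omega$-slow source, the sign rule satisfies

$$\frac1n\sum_{k=1}^nEJ(Y_k)\le C\Big(\alpha+\frac\omega\alpha+\frac1{\alpha n}\Big).$$

Thus $\alpha=\omega^{1/2}$ gives $\mathcal E(\omega)\le C\omega^{1/2}$. The same holds, with $C$ depending also on $\Delta$, if the coefficients are first rounded to the nearest multiple of any fixed $\Delta>0$.

*Proof:* Let $P_n=\sum_i(N-i)(Y_n)_{ii}$. Rotating the pair $(i,j)$ by $\theta$ changes this sum by $2(j-i)\theta Y_{ij}+O(\theta^2)$. Also,

$$Y_{ij}\,E\,\mathrm{sgn}(y_iy_j)=\frac2\pi Y_{ij}\arcsin\frac{Y_{ij}}{\sqrt{Y_{ii}Y_{jj}}}\ge cY_{ij}^2. \tag{14}$$

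Hence $EP_{n+1}-EP_n\ge c\alpha EJ(Y_n)-C\alpha^2-C\omega$. Summing proves the bound, because $P_n$ is bounded.

With rounding, the sign is $s(y_i)s(y_j)$, where $s(y)=\mathrm{sgn}(y)\mathbf 1\{|y|>\Delta/2\}$. Its mean vanishes at $Y_{ij}=0$. By Price's theorem [13], the derivative of this mean with respect to $Y_{ij}$ is $E[s'(y_i)s'(y_j)]$. This is the sum of the density of $(y_i,y_j)$ over the four points $(\pm\Delta/2,\pm\Delta/2)$. It is bounded below, so the inequality in (14) persists. ■

The optimal LMS-like order is therefore attained by a backward-adaptive coder, provided the encoder and decoder share the sequence of pairs.

For time-invariant sources we use the iteration of [3] with damped data. Let $\tilde y=e^{-\|y\|^2/4}y$. Obtain $\Phi_n$ by Gram–Schmidt orthonormalization of the rows of $I+\alpha_n\tilde y_n\tilde y_n^T$.

*Theorem 4:* With $\alpha_n=n^{-2/3}$ and Haar distributed $T_1$, this LMS-like rule has $\mathcal R(n)\le Cn^{1/3}$ for all $n$.

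*Proof:* Define $\tilde x$ in the same way as $\tilde y$. Then $\|\tilde x\|\le1$, and

$$\tilde X=E\tilde x\tilde x^T=\det(I+X)^{-1/2}X(I+X)^{-1}.$$

By (1), it suffices to bound the sum of $EJ(T_k\tilde XT_k^T)$.

As in [7], we pass to an exterior power. Fix $j<N$, and let $\psi_n$ be the wedge product of the first $j$ rows of $T_n$. Since $\tilde x_n\tilde x_n^T$ has rank one, the $j$th exterior power of $I+\alpha\tilde x_n\tilde x_n^T$ has the form $I+\alpha A_n$ with $0\preceq A_n\preceq I$. The vector $\psi_{n+1}$ is the normalization of $(I+\alpha_nA_n)\psi_n$.

Let $\lambda$ be the largest eigenvalue of $EA_n$. Set $H=\lambda I-EA_n$ and $d_n=E\langle\psi_n,H\psi_n\rangle$. A first-order expansion gives

$$d_{n+1}\le d_n-2\alpha_nEb_n+C\alpha_n^2, \tag{15}$$

where

$$b_n=\|H\psi_n\|^2-\langle\psi_n,H\psi_n\rangle^2=\sum_{i\le j<l}(T_n\tilde XT_n^T)_{il}^2 .$$

Appendix B shows that $\sum_n\alpha_nd_n\le C$. Thus for each $n$ there is an $s\in[n/2,n]$ with $d_s\le Cn^{-1/3}$. Summing (15) from $s$ to $2n$ yields $\sum_{k=n}^{2n}Eb_k\le Cn^{1/3}$. Adding over dyadic intervals and over $j$ completes the proof. ■

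### B. Unordered Update

An unordered rule cannot use the weighted trace. We descend on $J$ itself, which has critical points that do not diagonalize the source. The following rule is a fixed-step random search whose direction is biased by the stochastic gradient.

Pick $i<j$ uniformly and compute

$$\beta=\delta\,e^{-\|y\|^2/2}\,y_iy_j(y_i^2-y_j^2),$$

where $y=y_n$ and $\delta>0$ is small enough that $|\beta|\le1/2$. Draw $\epsilon=\pm1$ with probabilities $(1\pm\beta)/2$, and set $\Phi_n=G_{ij}(\epsilon\alpha)$. Exchanging $i$ and $j$, or negating either coefficient, reverses both $\beta$ and the sense of rotation. The rule is therefore unordered.

*Theorem 5:* There are $\delta,\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, Haar distributed $T_1$, and any $\omega$-slow source,

$$\frac1n\sum_{k=1}^nEJ(Y_k)\le C\Big(\alpha+\frac{\omega^2}{\alpha^4}+\frac1{\alpha^2n}\Big).$$

Thus $\alpha=\omega^{2/5}$ gives $\mathcal E(\omega)\le C\omega^{2/5}$ for small $\omega$. With a suitable decreasing step size, $\mathcal R(n)\le Cn^{1/2}\log n$ for all $n\ge2$.

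The proof sums the dissipation of a free energy, as is done for Langevin sampling in [14]. The dissipation is bounded below by comparing a step with its reversal, in the spirit of the uncertainty relation of [15].

*Proof:* Define

$$X_n^\circ=\Big(\frac{3\delta}{2}\Big)^{1/2}\det(I+X_n)^{-1/4}X_n(I+X_n)^{-1},\qquad V_n(T)=J(TX_n^\circ T^T).$$

By (1), $V_n(T)$ is comparable to $\delta J(TX_nT^T)$. For the chosen pair, write $Y^\circ=TX_n^\circ T^T$ and

$$a=\tfrac12(Y^\circ_{ii}-Y^\circ_{jj}),\qquad b=Y^\circ_{ij},\qquad \mu=4ab .$$

Multiplying the density of $\mathcal N(0,Y)$ by $e^{-\|y\|^2/2}$ gives $\det(I+Y)^{-1/2}$ times that of $\mathcal N(0,Y(I+Y)^{-1})$. The Gaussian fourth-moment formula then shows that $\epsilon$ has conditional mean $\mu$, given $T$ and the pair. If $\partial$ denotes differentiation along $\theta\mapsto G_{ij}(\theta)T$, then

$$\partial a=2b,\qquad\partial b=-2a,\qquad\partial V_n=-2\mu .$$

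Until $\delta$ is fixed in Step 2, constants are uniform in $\delta$.

*Step 1: Free energy.* Let $p_n$ be the density of $T_n$. By induction, each $p_n$ is bounded above and away from zero. Write $T^\epsilon=G_{ij}(\epsilon\alpha)T$. On triples consisting of $T$, a pair, and $\epsilon$, consider the probability densities

$$P=\frac{p_n(T)\,(1+\epsilon\mu(T))}{2K},\qquad Q=\frac{p_{n+1}(T^\epsilon)\,(1-\epsilon\mu(T^\epsilon))}{2K}.$$

Both use $X_n$. Put $\Gamma=\mathrm{KL}(P\|Q)$ and

$$\rho=\log\frac{1+\epsilon\mu(T)}{1-\epsilon\mu(T^\epsilon)}+\frac{V_n(T^\epsilon)-V_n(T)}{\alpha}.$$

Writing out the divergence gives the identity

$$\Big[\frac{EV_n(T_{n+1})}\alpha-h(T_{n+1})\Big]-\Big[\frac{EV_n(T_n)}\alpha-h(T_n)\Big]=E_P\rho-\Gamma. \tag{16}$$

By Taylor's theorem,

$$\rho=\epsilon\,(2\,\mathrm{artanh}\,\mu-2\mu+\alpha\mu\,\partial\mu)+O(\alpha\mu^2+\alpha^2).$$

Since $\epsilon$ has conditional mean $\mu$,

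$$E_P\rho\le C(E_P\mu^4+\alpha^2). \tag{17}$$

*Step 2: Lower bounds on $\Gamma$.* Let $\nu$ be a function of $T$ and the pair, and set

$$\nu_\pm=\nu\big(G_{ij}(\pm\alpha/2)T\big),\qquad \mathcal S\nu=\mu\,\frac{\nu_++\nu_-}2+\frac{\nu_+-\nu_-}2 .$$

Let $\bar E$ average over a uniform pair and over $T$ with density $(p_n+p_{n+1})/2$. The function $\varphi=\epsilon\,\nu(G_{ij}(\epsilon\alpha/2)T)$ changes sign when the step is reversed. Hence $E_P\varphi-E_Q\varphi=2\bar E\mathcal S\nu$, and (2) gives

$$(\bar E\mathcal S\nu)^2\le\Gamma\,\bar E(\nu_+^2+\nu_-^2). \tag{18}$$

First take $\nu=\mu^3$. Since $\mu$ and $\partial\mu$ are $O(\delta)$, we have $\mathcal S\nu\ge\mu^4/2-C\alpha^2$ and $\nu_\pm^2\le C\delta^2(\mu^4+\alpha^2)$. Then (18) implies $\bar E\mu^4\le C(\delta^2\Gamma+\alpha^2)$. In view of (17), we can fix $\delta$ so small that

$$E_P\rho\le\Gamma/2+C\alpha^2. \tag{19}$$

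Next take $\nu=b\chi(a)$, where $\chi(a)=a/(a^2+\alpha)$. Direct differentiation gives

$$\mu\nu+\frac\alpha2\partial\nu=b^2\,\frac{4a^4+3\alpha a^2+\alpha^2}{(a^2+\alpha)^2}-\frac{\alpha a^2}{a^2+\alpha}\ \ge\ b^2-\alpha. \tag{20}$$

This holds for every $a$, including $a=0$, which is why no eigenvalue gap is needed. Furthermore,

$$\partial^2\nu=-4b\chi-12ab\chi'+4b^3\chi'',$$

where $|\chi|$ and $|a\chi'|$ are at most $\alpha^{-1/2}$ and $|\chi''|\le C\alpha^{-3/2}$. Along a half step, $b$ changes by $O(\alpha)$. Therefore $\mathcal S\nu$ differs from the left side of (20) by at most $C\sqrt\alpha\,(b^2+\alpha)$. For small $\alpha$ we obtain

$$\mathcal S\nu\ge b^2/2-2\alpha,\qquad\nu_\pm^2\le C(b^2+\alpha)/\alpha .$$

Now (18) implies $\bar Eb^2\le C(\Gamma/\alpha+\alpha)$. With $\bar V_n=EV_n(T_n)$, we have $\bar Eb^2\ge\bar V_n/(4K)$. Thus

$$\Gamma\ge c\alpha\bar V_n-C\alpha^2. \tag{21}$$

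*Step 3: Summation.* Let $\mathcal F_n=\bar V_n/\alpha-h(T_n)$. Then $\mathcal F_n\ge0$ and $\mathcal F_1\le C/\alpha$. The function $\sqrt{V_n(T)}$ is Lipschitz in $X_n$, so $V_{n+1}-V_n\le C\omega\sqrt{V_{n+1}}$. Combining this with (16), (19), and (21),

$$\begin{aligned}\mathcal F_{n+1}-\mathcal F_n&\le-c\alpha\bar V_n+C\alpha^2+\frac{C\omega}\alpha\sqrt{\bar V_{n+1}}\\&\le-c\alpha\bar V_n+\frac{c\alpha}2\bar V_{n+1}+C\alpha^2+\frac{C\omega^2}{\alpha^3}.\end{aligned}$$

Summing proves the first assertion.

For a time-invariant source, take $\alpha_n=C_1(n+n_1)^{-1/2}$ and use $\alpha_n$ in $\mathcal F_n$. The drift term is replaced by

$$\bar V_{n+1}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)\le\frac{\alpha_{n+1}\bar V_{n+1}}{C_1^2}.$$

Choose $C_1$ large enough to absorb this term, and then choose $n_1$ so that $\alpha_1\le\alpha_0$. Summation gives $\sum_{k\le n}\alpha_k\bar V_k\le C\log n$. Dividing by $\alpha_n$ proves the redundancy bound. ■

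### C. Update with Variance Estimates

Finally, allow the rule to store estimates $s_1,\dots,s_N$ of the coefficient variances, initially equal to one. Pick $i<j$ uniformly and form

$$(1-\alpha)\begin{bmatrix}s_i&0\\0&s_j\end{bmatrix}+\alpha\begin{bmatrix}y_i^2&y_iy_j\\y_iy_j&y_j^2\end{bmatrix}.$$

Let $\Phi_n$ be a Givens rotation that diagonalizes this matrix, and replace $s_i,s_j$ by the resulting diagonal entries. This is a randomized relative of the plane rotation updates of [16].

*Theorem 6:* With $\alpha=\omega^{2/3}\le1$, this rule has $\mathcal E(\omega)\le C\omega^{2/3}$. With $\alpha_n=2K/(n+2K)$, it has $\mathcal R(n)\le C\log n$ for $n\ge2$.

*Proof:* Let $S_n=T_n^T\mathrm{diag}(s_1,\dots,s_N)T_n$, and let $P$ project onto the two chosen basis vectors. The update is

$$S_{n+1}=S_n+\alpha P(x_nx_n^T-S_n)P .$$

Put $e_n=E\|S_n-X_n\|^2$, which bounds $EJ(Y_n)$. In the current basis, each matrix entry lies in the chosen block with probability at least $1/K$. Hence

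$$E\|S_{n+1}-X_n\|^2\le(1-\alpha/K)e_n+C\alpha^2 .$$

For a time-invariant source and the stated $\alpha_n$, induction gives $e_n\le C/n$. For an $\omega$-slow source we get $e_{n+1}\le(1-\alpha/(2K))e_n+C\alpha^2+C\omega^2/\alpha$. Thus $\limsup e_n\le C(\alpha+\omega^2/\alpha^2)$. ■

### D. Comments and Comparisons

Theorems 1 and 3–6 establish the table in Section I. Each of the three tracking rules uses one Givens rotation per source vector, and so needs $O(N)$ operations beyond applying the transform. Their different exponents come from what they remember.

Goyal and Vetterli identified a pseudo-eigenvalue spread that slows their two descent methods. Theorem 1 shows that a difficulty of this kind affects the whole class: no LMS-like rule can suit its step size to both a large gap and a small one.

Some restriction such as Definition 1 is necessary for a lower bound, since an arbitrary rule could hide a correlation estimate in the low-order digits of its angles. Rules with extra state, including averaged iterates and adaptive step size registers, are outside the definition. We have not determined the sharp dependence on $N$ and $\kappa$, and a factor of $\log n$ separates the two redundancy bounds for unordered rules.

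## VI. Conclusions

For slowly varying Gaussian sources of fixed dimension and bounded eigenvalue range, the optimal worst-case tracking exponents are $2/5$ for unordered rules, $1/2$ for all LMS-like rules, and $2/3$ for all causal rules. The first two limits have a common cause. Activity must be paid for on sources with separated eigenvalues, yet it produces little useful motion when the eigenvalues are close.

The results suggest two inexpensive changes to the design of [2]. Keeping the basis vectors in order improves the exponent without adding a continuous parameter, and works from quantized data. Letting the coefficient variances control the rotation recovers the order achieved by LMS in Wiener filtering.

## Appendices

### A. A Majorization Bound

We prove the third inequality in (9). For a symmetric matrix $M$, let $S_j(M)$ be the sum of its $j$ largest eigenvalues, and let $\mathcal K(M)=\sum_jS_j(M)$.

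*Lemma 3:* Let $\tilde M$ be a random matrix orthogonally similar to $M$, let $\bar M=E\tilde M$, and let $e$ be a unit eigenvector of $\bar M$. Then

$$E\,|e^T(\tilde M-\bar M)e|\le2\big(\mathcal K(M)-\mathcal K(\bar M)\big).$$

*Proof:* Extend $e$ to an orthonormal eigenbasis of $\bar M$, sorted by decreasing eigenvalue. Let $t_j$ be the sum of the first $j$ diagonal entries of $\tilde M$ in this basis, with $t_0=0$. Ky Fan's inequality [17] states that $t_j\le S_j(M)$, while $Et_j=S_j(\bar M)$. Hence

$$E|t_j-Et_j|=2E(t_j-Et_j)_+\le2\big(S_j(M)-S_j(\bar M)\big).$$

The result follows because $e^T\tilde Me=t_j-t_{j-1}$ for some $j$. ■

Represent a quartic by its fully symmetric tensor of order four, viewed as a symmetric matrix on $\mathbb R^N\otimes\mathbb R^N$. Composition with $\Phi$ is then orthogonal similarity by $\Phi\otimes\Phi$. For $i<j$, let $e_{ij}=(e_i\otimes e_j+e_j\otimes e_i)/\sqrt2$. For any quartic $F$, the number $e_{ij}^TFe_{ij}$ is one third of the coefficient of $z_i^2z_j^2$.

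In a sign-invariant tensor, an entry vanishes unless every index occurs an even number of times. Thus each $e_{ij}$ is an eigenvector of $f_k$. Apply Lemma 3 with $M=f_{k+1}$, $\tilde M=F_k$, and $\bar M=f_k$. It bounds the mean absolute value of each coefficient of $z_i^2z_j^2$ in $F_k^+$. These coefficients determine a sign-invariant harmonic quartic, because harmonicity fixes the coefficients of $z_i^4$. Therefore

$$E_0\|F_k^+\|\le C\big(\mathcal K(f_{k+1})-\mathcal K(f_k)\big).$$

The sum over $k$ telescopes, and it is bounded because $\|f_k\|\le\|f\|$.

### B. A Growth Estimate for Theorem 4

We show that $\sum_{k\le n}\alpha_kd_k\le C$. Comparing an iterate with the logarithmic growth of a matrix product is a known device; see [18]. The moment estimates below follow the approach of [4].

Let $M_k=(I+\alpha_kA_k)/(1+\alpha_k\lambda)$ and $M=M_n\cdots M_1$. For a unit vector $\psi$ independent of $A_k$,

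$$E\log\|M_k\psi\|=-\alpha_kE\langle\psi,H\psi\rangle+O(\alpha_k^2). \tag{22}$$

Since $\sum\alpha_k^2<\infty$, it follows that $\sum_{k\le n}\alpha_kd_k\le C-E\log\|M\psi_1\|$.

The matrix $M$ is a multiple of an exterior power, so it has a top right singular vector that is a wedge of orthonormal vectors. The inner product of that vector with $\psi_1$ is distributed as a $j\times j$ minor of a Haar matrix, whose log absolute value is integrable. Hence

$$E\log\|M\psi_1\|\ge E\log\|M\|_{\rm op}-C .$$

It remains to show that $E\log\|M\|_{\rm op}\ge-C$.

Take a unit vector $e$ with $He=0$. Define $z_{n+1}=e$ and $z_k=M_kz_{k+1}$, so that $\|M\|_{\rm op}\ge\|M^Te\|=\|z_1\|$. Write

$$M_k=I-\beta_kH+\beta_k(A_k-EA_k),\qquad\beta_k=\frac{\alpha_k}{1+\alpha_k\lambda}.$$

Here $I-\beta_kH$ is a contraction, and the last term has mean zero and norm $O(\alpha_k)$. Thus $E\|z_k\|^4\le(1+C\alpha_k^2)E\|z_{k+1}\|^4$, and all these moments are at most $C$.

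Let $q_k$ be the second moment of the component of $z_k$ along an eigenvector of $H$ with eigenvalue $\eta>0$. Then $q_{n+1}=0$ and $q_k\le(1-\beta_k\eta)q_{k+1}+C\beta_k^2$. Since $\beta_k$ is decreasing in $k$, backward induction gives $q_k\le C\beta_k/\eta$. Therefore $E\langle z_k,Hz_k\rangle\le C\alpha_k$.

As $k$ decreases, $\langle e,z_k\rangle$ is a martingale starting at one, with increments of $L^4$ norm $O(\alpha_k)$. Burkholder's inequality [19] bounds the fourth moment of its displacement by a constant times the second moment of its quadratic variation. Hence

$$E(\langle e,z_k\rangle-1)^4\le C\Big(\sum_{l\ge k}\alpha_l^2\Big)^2\le C\alpha_k .$$

It follows that $P(\|z_k\|<1/2)\le C\alpha_k$, and so $E[\langle z_k,Hz_k\rangle/\|z_k\|^2]\le C\alpha_k$. Applying (22) to $\psi=z_{k+1}/\|z_{k+1}\|$ and summing gives $E\log\|z_1\|\ge-C\sum\alpha_k^2\ge-C$, as required.
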